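# A DEGREE THEORY FOR VARIATIONAL INEQUALITIES ON FINITE UNIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T$ be maximal monotone on a reflexive Banach space, and let $S$ be a bounded multivalued $(S_+)$ map of class $\mathcal{CJ}$, given on the closure of a bounded open set. We show that the Kim–Väth degree of the variational inequality for $T+S$ is an additive function of the convex constraint set. We extend the degree to finite unions of closed convex sets, assuming that $T$ plus the normal cone of each nonempty intersection of the pieces is maximal monotone. The extension does not depend on the choice of the pieces, and its total value on a bounded union is the Euler characteristic. We also find the smallest closed notion of solution for which a nonzero degree implies solvability.

*Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H04, 47H05, 47J20, 52B45.

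*Key words and phrases.* Degree theory; variational inequality; maximal monotone operator; nonconvex constraint; valuation; Euler characteristic.

## 1. Introduction

In all that follows, $X\neq\{0\}$ is a real reflexive Banach space, $\langle x,x^*\rangle$ is the value of $x^*\in X^*$ at $x\in X$, and $T\colon X\to 2^{X^*}$ is maximal monotone. For a closed convex set $K\subseteq X$ and a multivalued map $S$ of type $(S_+)$, consider the variational inequality

$$x\in K,\qquad y\in T(x)+S(x),\qquad \langle \xi-x,y\rangle\ge 0\quad\text{for all }\xi\in K. \tag{1.1}$$

For $K=X$ and single-valued $S$, degree theories which count the solutions in a bounded open set $U$ go back to Skrypnik [20] and Browder [3]. Benedetti and Obukhovskii [1] treated general $K$ and multivalued $S$ with $T=0$. Kim and Väth [13] united both settings in a degree $\deg_K(T,S,U)$.

In these theories $K$ stays fixed. We ask a question which, to our knowledge, has not been considered: *which linear relations hold between the degrees belonging to different constraint sets?* We show that the degrees satisfy every relation which the characteristic functions of the sets satisfy, and that there are no others if $T$ is everywhere defined. In particular,

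$$\deg_{K_1\cup K_2}=\deg_{K_1}+\deg_{K_2}-\deg_{K_1\cap K_2} \tag{1.2}$$

if $K_1\cup K_2$ is convex and the four degrees exist. For instance, for $\ell\in X^*$ the unilateral problems with $\ell(x)\ge0$ and $\ell(x)\le 0$ have the same total degree as the free problem and the problem with $\ell(x)=0$.

Formula (1.2) suggests that there is a degree also when the union is not convex, but it cannot serve as the definition. The inequalities on the pieces have solutions which are mere artefacts of the decomposition. These may lie on $\partial U$, and then the terms on the right are undefined. We therefore construct a degree for integer combinations of graphs of maximal monotone operators, with no boundary condition on those parts of the graphs which cancel.

This gives a degree on every finite union $K$ of closed convex sets for which $T$ plus the normal cone of each nonempty intersection of the pieces is maximal monotone. The latter condition is automatic if $K$ lies in the interior of the domain of $T$. We prove a Poincaré–Hopf formula for bounded $K$ or coercive $S$, and we identify the smallest closed notion of solution which the degree detects. For single-valued maps on a separable Hilbert space, the extension is unique. We always assume that $S$ is given on $\overline U$, whereas [13] needs it only on $\overline{U\cap K}$.

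The closest earlier work is finite-dimensional and concerns $T=0$. There our multiplicities are essentially Schneider's index function [17], and the Poincaré–Hopf formula is in substance the index formula for normal cycles of Kashiwara [12] and Fu [7]. We claim no novelty for that case. See also [5], [19] for nonsmooth regions, and [11], [18] for the Morse theory of disjunctive constraints. In infinite dimensions, there are results for compact $\mathcal L$-retracts [2], for tangent perturbations of accretive operators [15], and for submanifolds of reflexive spaces [14]. Our sets may have corners, cusps and empty interior, and we assume neither compactness nor tangency. The construction combines Darbo's idea of weighted maps [6] and Heinz's integral [10] with the Galerkin and Yosida approximations of [3], [13].

## 2. Main results

Multivalued maps are written with the arrow $\multimap$, and $D(T):=\{x:T(x)\ne\emptyset\}$. Open balls are denoted by $B_r(x)$. We write $1_M$ for the characteristic function of a set $M$, and $1_A$ for that of the graph of an operator $A$. For closed convex $K$ we put
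$$N_K(x):=\{\nu\in X^*:\langle \xi-x,\nu\rangle\le0\text{ for all }\xi\in K\}\quad(x\in K),$$
and $N_K(x):=\emptyset$ for $x\notin K$.

We fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex. The duality map $J\colon X\to X^*$ is then an odd, strictly monotone homeomorphism of type $(S_+)$. The Yosida approximation of a maximal monotone $A$ is $Y_\varepsilon(A):=(A^{-1}+\varepsilon J^{-1})^{-1}$.

A nonempty compact subset of a metric space is *aspheric* if each neighbourhood $O$ contains a neighbourhood $O'$ such that every continuous map of a sphere of dimension $\ge0$ into $O'$ extends to a continuous map of the ball into $O$. Examples are the $R_\delta$-sets in an ANR.

**DEFINITION 2.1.** Let $M\subseteq X$ be closed. A map $S\colon M\multimap X^*$ belongs to $\mathcal S(M)$ if the following holds.

1. $S(x)=\varphi(\{x\}\times\Phi(x))$, where $\Gamma$ is a metric space, $\Phi\colon M\multimap\Gamma$ is upper semicontinuous with aspheric values, and $\varphi\colon M\times\Gamma\to X^*$ is norm continuous.
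2. $S$ is bounded on bounded sets.
3. If $x_k\rightharpoonup x$, $y_k\in S(x_k)$ and $\limsup\langle x_k-x,y_k\rangle\le0$, then $x_k\to x$.

The class $\mathcal S([0,1]\times M)$ of homotopies $H$ is defined in the same way, with $y_k\in H(t_k,x_k)$ for arbitrary $t_k$ in (3).

This covers the class $\mathcal{CJ}\cap\mathcal S^+$ of [13]. As usual, $(\varphi,\Phi)$ is part of the data, and "single-valued" means that $\Gamma$ is a point. By (1), $S$ is upper semicontinuous with compact values.

It follows from (2) and (3) that
$$\liminf\langle x_k-x,y_k\rangle\ge0\quad\text{whenever }x_k\rightharpoonup x,\ y_k\in S(x_k). \tag{2.1}$$
Consequently, $(1-t)S+tS_1$ belongs to $\mathcal S([0,1]\times M)$ if $S,S_1\in\mathcal S(M)$ and $S_1$ is single-valued. Moreover, $Y_\varepsilon(T)+S\in\mathcal S(M)$.

For separable $X$ and closed convex $K$, the degree of [13] is
$$\deg_K(T,S,U):=\lim_{\varepsilon\to0^+}\operatorname{Ind}_K(Y_\varepsilon(T)+S,U),$$
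where $\operatorname{Ind}_K$ is the index of [1], recalled before Proposition 3.6. We say that this degree *exists* if the index is defined and constant for all small $\varepsilon$. By [13] this is so, for example, if $U$ is a ball, (1.1) has no solution on $\partial U$, and
$$\operatorname{int}K\cap D(T)\ne\emptyset\quad\text{or}\quad K\cap\operatorname{int}D(T)\ne\emptyset. \tag{2.2}$$
Condition (2.2) also makes $T+N_K$ maximal monotone [16].

The theorems of this section are proved in Section 3.

**THEOREM 2.2.** *Let $X$ be separable, $K_1,\dots,K_m\subseteq X$ closed and convex, and $n_1,\dots,n_m\in\mathbb Z$.*

(a) *Let $U$ be open and bounded, and $S\in\mathcal S(\overline U)$. If $\sum n_i1_{K_i}=0$ on $U$, then*
$$\sum n_i\deg_{K_i}(T,S,U)=0, \tag{2.3}$$
*provided that these degrees exist.*

(b) *Conversely, suppose that each $K_i$ satisfies (2.2) and that (2.3) holds for all $S$ and $U$ for which the degrees exist. Then $\sum n_i1_{K_i}=0$ on $D(T)$.*

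To pass to nonconvex sets we need two observations. We write $\chi$ for the Euler characteristic in singular homology.

**LEMMA 2.3.** *Let $O$ be a convex subset of a normed space, and let $C_1,\dots,C_m$ be closed convex sets with $\sum n_i1_{C_i}=0$ on $O$. Then $\sum n_i\chi(C_i\cap O)=0$.*

PROOF. Choose a point in each nonempty $C_i\cap O$, and let $P\subseteq O$ be the convex hull of these points. Then $\chi(C_i\cap P)=\chi(C_i\cap O)$ and $\sum n_i1_{C_i\cap P}=0$. Now use Hadwiger's theorem [9]: in a linear relation between characteristic functions of nonempty compact convex subsets of $\mathbb R^n$, the coefficients add up to zero. $\square$

**LEMMA 2.4.** *If $K_1,\dots,K_m$ are closed and convex and $\sum n_i1_{K_i}=0$ on an open set $G$, then $\sum n_i1_{T+N_{K_i}}=0$ on $G\times X^*$.*

PROOF. Let $x\in G$, and choose a ball $B_r(x)\subseteq G$ which meets only those $K_i$ that contain $x$. For $\nu\in X^*$ put
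$$O(x,\nu):=\{\xi\in B_r(x):\langle\xi-x,\nu\rangle>0\}.$$
The convexity of $K_i$ gives
$$1_{N_{K_i}}(x,\nu)=1_{K_i}(x)-\chi(K_i\cap O(x,\nu)). \tag{2.4}$$
By Lemma 2.3, $\sum n_i1_{N_{K_i}(x)}=0$ on $X^*$. Apply Lemma 2.3 again, now to the sets $N_{K_i}(x)$ and the convex set $O=x^*-T(x)$. The result is the assertion at $(x,x^*)$. $\square$

We call $K$ *polyconvex* if $K=K_1\cup\dots\cup K_m$ with closed convex sets $K_i$. For $\emptyset\ne I\subseteq\{1,\dots,m\}$ let $K_I:=\bigcap_{i\in I}K_i$. For every convex set $O$ we have
$$1_K=\sum_I(-1)^{|I|-1}1_{K_I},\qquad \chi(K\cap O)=\sum_I(-1)^{|I|-1}\chi(K_I\cap O). \tag{2.5}$$
The second formula follows from the Mayer–Vietoris sequence, since finite unions of relatively closed convex subsets of $O$ are ANRs. By Lemma 2.4, the *multiplicity*
$$\mu_{T,K}:=\sum_I(-1)^{|I|-1}1_{T+N_{K_I}}\colon X\times X^*\to\mathbb Z$$
depends only on $T$ and $K$. Let $\Lambda_{T,K}$ be the norm closure of $\{\mu_{T,K}\ne0\}$.

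**DEFINITION 2.5.** A polyconvex set $K$ is *admissible* for $T$ if it has a decomposition such that $T+N_{K_I}$ is maximal monotone whenever $K_I\neq\emptyset$. A point $x$ is a *generalized solution* if $(x,-y)\in\Lambda_{T,K}$ for some $y\in S(x)$. The set of generalized solutions in $M$ is denoted by $\operatorname{sol}_M(T,S,K)$.

For admissible sets we use only decompositions of this kind. Every polyconvex $K\subseteq\operatorname{int}D(T)$ is admissible.

We compare Definition 2.5 with two familiar notions. A *local solution* is a point $x$ which satisfies (1.1) for all $\xi\in K$ near $x$. A vector $v$ is *hypertangent* to $K$ at $x\in K$ if there is $\rho>0$ such that $\xi+tv'\in K$ for all $\xi\in K\cap B_\rho(x)$, $v'\in B_\rho(v)$ and $0<t<\rho$. If such a vector exists, $K$ is *epi-Lipschitz* at $x$. In that case Clarke's normal cone $N^{\rm Cl}_K(x)$ is the polar of the set of hypertangents [4, Section 2.4].

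**PROPOSITION 2.6.** *Let $K=K_1\cup\dots\cup K_m$ be admissible and $x\in K$.*

(a) *Every local solution is a generalized solution, and every generalized solution solves (1.1) on some $K_I$. In particular, the two notions agree at points which lie in only one $K_i$.*

(b) *With $O(x,\nu)$ as above, $\mu_{0,K}(x,\nu)=1-\chi(K\cap O(x,\nu))$.*

(c) *If $x\in\operatorname{int}D(T)$ and $K$ is epi-Lipschitz at $x$, then $(x,x^*)\in\Lambda_{T,K}$ implies $x^*\in T(x)+N_K^{\rm Cl}(x)$.*

PROOF. (a) At a local solution $x$ there is $y\in S(x)$ with $-y\in T(x)+N_{K_I}(x)$ for all $I$ with $x\in K_I$. Hence $\mu_{T,K}(x,-y)=1_K(x)=1$. The second assertion holds because maximal monotone operators have closed graphs.

(b) Combine (2.4) and (2.5).

(c) Suppose first that $v$ is hypertangent at $x$ and $\langle v,\nu\rangle>0$. Take $r<\rho$ and $t\in(0,\rho)$ with $t\|v\|<r$. If $\xi\in K\cap O(x,\nu)$, then $\xi$ and $x$ lie in a common $K_i$, and so
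$$(1-s)\xi+s(x+tv)=\big((1-s)\xi+sx\big)+stv\in K\quad(0\le s\le1).$$
Thus $K\cap O(x,\nu)$ is star-shaped with respect to its point $x+tv$. By (b), $\mu_{0,K}(x,\nu)=0$.

Now let $(x_k,x_k^*)\to(x,x^*)$ with $\mu_{T,K}(x_k,x_k^*)\ne0$. Lemma 2.3 with $O=x_k^*-T(x_k)$ yields $u_k\in T(x_k)$ with $\mu_{0,K}(x_k,x_k^*-u_k)\ne0$. Since $T$ is bounded near $x$, we may assume $u_k\rightharpoonup u\in T(x)$. A hypertangent $v$ at $x$ is hypertangent at $x_k$ for large $k$, so the first step gives $\langle v,x_k^*-u_k\rangle\le0$. Therefore $x^*-u\in N_K^{\rm Cl}(x)$. $\square$

For $T=0$, part (b) has a simple meaning. Consider the nearby test points $\xi\in K$ which violate (1.1). For convex $K$, they form a set which is empty at a solution and contractible otherwise. For polyconvex $K$, the multiplicity is nonzero exactly when this set has Euler characteristic different from $1$.

**THEOREM 2.7.** *Let $K$ be admissible for $T$. For every bounded open $U\subseteq X$ and every $S\in\mathcal S(\overline U)$ with $\operatorname{sol}_{\partial U}(T,S,K)=\emptyset$ there is an integer $\operatorname{Deg}_K(T,S,U)$, independent of the decomposition of $K$, such that the following holds.*

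(a) (Homotopy invariance). *If $H\in\mathcal S([0,1]\times\overline U)$ and $\operatorname{sol}_{\partial U}(T,H(t,\cdot),K)=\emptyset$ for all $t$, then $\operatorname{Deg}_K(T,H(t,\cdot),U)$ is constant in $t$.*

(b) (Excision and additivity). *If $U_1,U_2\subseteq U$ are open and disjoint and $\operatorname{sol}_{\overline U}(T,S,K)\subseteq U_1\cup U_2$, then*
$$\operatorname{Deg}_K(T,S,U)=\operatorname{Deg}_K(T,S,U_1)+\operatorname{Deg}_K(T,S,U_2).$$

(c) (Existence). *If $\operatorname{Deg}_K(T,S,U)\ne0$, then $\operatorname{sol}_U(T,S,K)\neq\emptyset$.*

(d) (Additivity in the constraint). *If $K^1,\dots,K^l$ are admissible and $\sum n_j1_{K^j}=0$ on $U$, then $\sum n_j\operatorname{Deg}_{K^j}(T,S,U)=0$, provided that all terms are defined.*

(e) (Poincaré–Hopf formula). *If $K\subseteq U$, then*
$$\operatorname{Deg}_K(T,S,U)=\chi(K).$$
*The same holds for possibly unbounded $K$ and all large balls $U=B_R(0)$ if $S\in\mathcal S(X)$ is coercive, that is, if $\inf_{y\in S(x)}\langle x-x_0,y\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ for each $x_0\in K$.*

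(f) (Compatibility). *If $X$ is separable, $K$ is convex, $T+N_K$ is maximal monotone and $\deg_K(T,S,U)$ exists, then $\operatorname{Deg}_K(T,S,U)=\deg_K(T,S,U)$.*

Parts (c) and (e), together with Proposition 2.6(c), give an existence result in classical terms.

**COROLLARY 2.8.** *Let $K\subseteq\operatorname{int}D(T)$ be bounded and polyconvex with $\chi(K)\ne0$, and let $S\in\mathcal S(X)$. Then a generalized solution exists. If $K$ is epi-Lipschitz at each of its points, then $0\in T(x)+S(x)+N_K^{\rm Cl}(x)$ for some $x\in K$.*

The next result shows that the notion of solution cannot be narrowed and that, in Hilbert space, the extension is forced.

**THEOREM 2.9.** *Let $K=K_1\cup\dots\cup K_m$ be admissible for $T$.*

(a) (Minimality). *A closed set $N\subseteq X\times X^*$ contains $\Lambda_{T,K}$ if and only if it has the following property: whenever $\operatorname{Deg}_K(T,S,U)\ne0$, there are $x\in U$ and $y\in S(x)$ with $(x,-y)\in N$.*

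(b) (Uniqueness). *Let $X$ be a separable Hilbert space, and consider only single-valued $S\in\mathcal S(X)$. Then $\operatorname{Deg}_K(T,\cdot,\cdot)$ is the only function which satisfies Theorem 2.7(a), (b) and equals $\sum_I(-1)^{|I|-1}\operatorname{Deg}_{K_I}(T,S,U)$ whenever all terms of this sum are defined.*

**EXAMPLE 2.10.** Let $T=0$.

(a) Local solutions do not suffice in Corollary 2.8. Let
$$K=\{x\in\mathbb R^3:|x_1|+|x_2|+|x_3|=1\},\qquad S(x)=(x_1+x_2,\,x_2-x_1,\,x_3).$$
Then $\chi(K)=2$. A local solution inside a face would satisfy $|x_1+x_2|=|x_2-x_1|$, which is impossible since $x_1x_2\ne0$. On an edge or at a vertex, $-x$ is a positive combination of directions $\xi-x$ with $\xi\in K$ near $x$, and $\langle -x,S(x)\rangle=-|x|^2<0$. So there is no local solution.

(b) Clarke's cone does not suffice in Theorem 2.7(c). Let $K\subseteq\mathbb R^2$ be the union of the closed unit discs with centres $(\pm1,0)$. Then $N_K^{\rm Cl}(0)=\mathbb R\times\{0\}$, but $\mu_{0,K}(0,\nu)=-1$ whenever $\nu_2\ne0$. Now apply Theorem 2.9(a).

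(c) Let $K\subseteq\mathbb R^2$ be the union of the nonnegative half-axes. Then $\mu_{0,K}(0,\nu)$ is $1$ if $\nu_1,\nu_2\le0$, it is $-1$ if $\nu_1,\nu_2>0$, and it is $0$ otherwise. The fibre of $\Lambda_{0,K}$ over $0$ is $\{\nu:\nu_1\nu_2\ge0\}$. This is the sign condition of C-stationarity, which governs the Morse theory of complementarity constraints [11].

## 3. Construction of the degree

We begin with weighted families of maps in finite dimensions. Fix integer weights $n_1,\dots,n_m$. An index $i$ is *active* for a tuple $p=(p_1,\dots,p_m)$ if $\sum_{j:\,p_j=p_i}n_j\ne0$. A tuple $q$ is *coarser* than $p$ if $p_i=p_j$ implies $q_i=q_j$. Grouping the weights, we see:

$$\text{if $q$ is coarser than $p$ and $i$ is active for $q$, then $q_i=q_j$ for some $j$ active for $p$.} \tag{3.1}$$

Let $V\ne\{0\}$ be a Euclidean space, and let $f=(f_1,\dots,f_m)$ be a continuous map of a metric space into $V^m$. We put
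$$Z(f):=\bigcup_i\Big(f_i^{-1}(0)\cap\overline{\{z: i\text{ is active for }f(z)\}}\Big).$$
This set is closed.

**LEMMA 3.1.** *For each bounded open $\Omega\subseteq V$ and each continuous $f\colon\overline\Omega\to V^m$ with $Z(f)\subseteq\Omega$ there is an integer $d(f,\Omega)$ such that the following holds.*

(a) *If $h\colon[0,1]\times\overline\Omega\to V^m$ is continuous and $Z(h)\subseteq[0,1]\times\Omega$, then $d(h(t,\cdot),\Omega)$ is constant.*

(b) *If $\Omega_1,\Omega_2\subseteq\Omega$ are open and disjoint and cover $Z(f)$, then $d(f,\Omega)=d(f,\Omega_1)+d(f,\Omega_2)$. In particular, $d(f,\Omega)=0$ if $Z(f)=\emptyset$.*

(c) *If $d$ is defined for two weighted families, then it is defined for their concatenation, and the values add. Reversing the signs of all weights reverses the sign of $d$.*

(d) *For $m=n_1=1$, $d$ is the Brouwer degree.*

(e) *If $V=V_1\oplus V_2$ with $V_1\neq\{0\}$ and $f_i(v_1,v_2)=(e_i(v_1,v_2),v_2)$, then $d(f,\Omega)=d(e(\cdot,0),\Omega\cap V_1)$.*

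PROOF. *Step 1: smoothing.* Let $f$ be continuous on a compact subset $E$ of a Euclidean space. A *$\delta$-smoothing* of $f$ is a smooth map $g$ on that space such that, for all $x\in E$, we have $|g_i(x)-f_i(x)|<\delta$ and $g(x)$ is coarser than $f(x)$.

To obtain one, cover $E$ by finitely many open sets $O_\alpha$ such that the sets $f_i(O_\alpha\cap E)$ are nonempty and have diameter less than $\delta/m$. For fixed $\alpha$, link $i$ and $j$ if the corresponding sets intersect. For each connected class of indices, the union of these sets has diameter less than $\delta$. Choose one point of this union, and call it $c_{\alpha,i}$ for all $i$ in the class. Then $g_i:=\sum_\alpha\lambda_\alpha c_{\alpha,i}$ is a $\delta$-smoothing, where $(\lambda_\alpha)$ is a smooth partition of unity on $E$ subordinate to $(O_\alpha)$.

*Step 2: cancellation.* Let $C\subseteq\Omega$ be a compact neighbourhood of $Z(f)$. By compactness, there is $\delta>0$ such that $|f_i(x)|\ge2\delta$ whenever $x\notin C$ and $i$ is active for $f(x)$. Let $g$ be a $\delta$-smoothing. For a smooth form $\beta$ with compact support in the ball $B_\delta(0)\subseteq V$, we claim that
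$$\beta_g:=\sum n_i\,g_i^*\beta\quad\text{vanishes on }\Omega\setminus C. \tag{3.2}$$
The boundaries of the closed sets $\{g_i=g_j\}$ are nowhere dense. It therefore suffices to check (3.2) at points $x$ outside these boundaries. At such a point, $g_i(x)=g_j(x)$ implies $g_i=g_j$ near $x$. Hence the terms whose indices are not active for $g(x)$ cancel. The other terms vanish, since (3.1) gives $|g_i(x)|>\delta$ for them.

*Step 3: definition.* Orient $V$, take a form $\omega$ of top degree with compact support in $B_\delta(0)$ and integral $1$, and put
$$d(f,\Omega):=\int_\Omega\omega_g .$$
Two such forms differ by the exterior derivative of a form with compact support in $B_\delta(0)$. By (3.2) and Stokes' theorem, the choice of $\omega$ is irrelevant.

Steps 1 and 2 also apply to a homotopy $h$ as in (a). For a smoothing $G$ of $h$, the form $\omega_G$ on $[0,1]\times\Omega$ is closed and has compact support. Its integral over $\{t\}\times\Omega$ is therefore independent of $t$. Taking the constant homotopy and $G=(1-t)g+tg'$, we see that $d$ does not depend on $g$, and hence not on $\delta$. Taking a general $h$, we obtain (a).

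To see that $d$ is an integer, choose an open $\Omega'\supseteq C$ with $\overline{\Omega'}\subseteq\Omega$ whose boundary is a null set. The sets $g_i(\partial\Omega')$ are compact null sets, so we can choose $\omega$ with support in a ball which misses them. Then every $\int_{\Omega'}g_i^*\omega$ is a Brouwer degree.

*Step 4: the other properties.* For (b), take $C\subseteq\Omega_1\cup\Omega_2$. For (c), note that the set $Z$ of a concatenation lies in the union of the sets $Z$ of its parts, and that a smoothing of the concatenation is a smoothing of each part. Assertion (d) is the integral formula for the Brouwer degree.

For (e), take $g_i=(\tilde e_i,v_2)$ with a smoothing $\tilde e$ of $e$. Let $\omega$ have density $\rho_1(v_1)\rho_2(v_2)$, where both factors have integral $1$ and support in $\{|v|<\delta/2\}$. Then $\omega_g$ has density $\kappa\rho_2$ with
$$\kappa=\sum n_i\,\rho_1(\tilde e_i)\det\partial_{v_1}\tilde e_i .$$
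By (3.2), $\kappa$ vanishes at the points of $\Omega\setminus C$ with $|v_2|<\delta/2$. Letting $\rho_2$ concentrate at $0$, we get
$$d(f,\Omega)=\int_{\Omega\cap V_1}\kappa(v_1,0)\,dv_1=d(e(\cdot,0),\Omega\cap V_1).\qquad\square$$

Next we admit a multivalued parameter. Let $Q\subseteq V$ be a compact ANR containing $\Omega$, and let $\Phi\colon Q\multimap\Gamma$ be upper semicontinuous with aspheric values. A sequence of continuous maps $\sigma_k\colon Q\to\Gamma$ *approximates* $\Phi$ if
$$\sup_{x\in Q}\operatorname{dist}\big((x,\sigma_k(x)),\operatorname{graph}\Phi\big)\to0.$$
We use the approximation theorem of [8], see also [13, Proposition 3.8]. It states that such sequences exist, and that any two of them can be joined, for large $k$, by homotopies which approximate $(t,x)\mapsto\Phi(x)$. Since $\operatorname{graph}\Phi$ is compact, the restrictions of the $\sigma_k$ to a compact subset approximate the restriction of $\Phi$.

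For continuous $F\colon Q\times\Gamma\to V^m$, let
$$Z(F,\Phi):=\{x\in Q:(x,\gamma)\in Z(F)\text{ for some }\gamma\in\Phi(x)\}.$$
If $x\in Z(F(\cdot,\sigma_k(\cdot)))$, then $(x,\sigma_k(x))\in Z(F)$. For large $k$, all such $x$ therefore lie in any prescribed neighbourhood of $Z(F,\Phi)$. The same holds for homotopies. Hence, if $Z(F,\Phi)\subseteq\Omega$, Lemma 3.1(a) shows that
$$d(F,\Phi,\Omega):=\lim_{k\to\infty}d\big(F(\cdot,\sigma_k(\cdot)),\Omega\big)$$
exists and is independent of the sequence. All parts of Lemma 3.1 carry over. To see this, use one approximating sequence on $Q$, or on $[0,1]\times Q$ for part (a), together with its restrictions.

We now return to $X$. For maximal monotone $A$, the map $(\varepsilon,x)\mapsto Y_\varepsilon(A)(x)$ is norm continuous on $(0,\infty)\times X$ and monotone in $x$. It is bounded when $x$ is bounded and $\varepsilon$ varies in a compact subset of $(0,\infty)$; see [13, Lemma 3.2 and Remark 3.4]. By definition,
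$$u=Y_\varepsilon(A)(x)\iff u\in A(x-\varepsilon J^{-1}u). \tag{3.3}$$
For this $u$ and any $\xi^*\in A(\xi)$, monotonicity gives
$$\langle x-\xi,u-\xi^*\rangle\ge\varepsilon\langle J^{-1}u,u-\xi^*\rangle\ge-\tfrac{\varepsilon}{4}\|\xi^*\|^2. \tag{3.4}$$

A *chain* is a function $\mu=\sum_{i=1}^m n_i1_{A_i}$ on $X\times X^*$, where $n_i\in\mathbb Z$ and the $A_i$ are maximal monotone. Its support $\operatorname{supp}\mu$ is the norm closure of $\{\mu\ne0\}$; it is contained in $\bigcup_i\operatorname{graph}A_i$. We put
$$\operatorname{sol}_M(\mu,S):=\{x\in M:(x,-y)\in\operatorname{supp}\mu\text{ for some }y\in S(x)\}.$$

In the next two lemmas, $M\subseteq X$ is closed and bounded, and $H\in\mathcal S([0,1]\times M)$.

**LEMMA 3.2.** *Let $A$ be maximal monotone, $y_k\in H(t_k,x_k)$, and*
$$\limsup\langle x_k-\xi,y_k+\xi^*\rangle\le0\quad\text{for all }(\xi,\xi^*)\in\operatorname{graph}A.$$
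*Then a subsequence of $(t_k,x_k,y_k)$ converges in norm to some $(t,x,y)$ with $y\in H(t,x)$ and $-y\in A(x)$. In particular, $\bigcup_t\operatorname{sol}_M(\mu,H(t,\cdot))$ is compact for every chain $\mu$.*

PROOF. We may assume $t_k\to t$, $x_k\rightharpoonup x$ and $y_k\rightharpoonup y$. The hypothesis then reads
$$\limsup\langle x_k-x,y_k\rangle\le\langle x-\xi,-y-\xi^*\rangle\quad\text{for all }(\xi,\xi^*)\in\operatorname{graph}A. \tag{3.5}$$
By maximality, the infimum of the right-hand side is at most $0$. Hence $x_k\to x$. Since $H$ is upper semicontinuous with compact values, $y_k\to y\in H(t,x)$ along a subsequence. Now the left-hand side of (3.5) is $0$, and maximality gives $-y\in A(x)$.

For the last assertion, pass to a subsequence along which $(x_k,-y_k)$ lies in the graph of one fixed $A_i$, and use that $\operatorname{supp}\mu$ is closed. $\square$

Fix a chain $\mu$. For $\varepsilon>0$ and a subspace $V\subseteq X$, we call $x$ an *$(\varepsilon,V)$-solution* for $S$ if there are $y\in S(x)$ and $u\in X^*$ with
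$$(x-\varepsilon J^{-1}u,u)\in\operatorname{supp}\mu,\qquad (u+y)|_V=0,\qquad\langle x,u+y\rangle\le0. \tag{3.6}$$

**LEMMA 3.3.** *Suppose that $\operatorname{sol}_M(\mu,H(t,\cdot))=\emptyset$ for all $t$. Then there is $\varepsilon_0>0$ with the following property. For each $\varepsilon_1\in(0,\varepsilon_0]$ there is a finite-dimensional subspace $V_0$ such that $M$ contains no $(\varepsilon,V_0)$-solution for $H(t,\cdot)$ with $\varepsilon\in[\varepsilon_1,\varepsilon_0]$ and $t\in[0,1]$.*

PROOF. We first find $\varepsilon_0$ such that $M$ contains no $(\varepsilon,X)$-solution with $\varepsilon\le\varepsilon_0$. If there is no such number, we have $\varepsilon_k\to0$ and $y_k\in H(t_k,x_k)$ with
$$(x_k+\varepsilon_kJ^{-1}y_k,-y_k)\in\operatorname{supp}\mu .$$
We may assume that these points lie in the graph of one $A_i$. Since $\varepsilon_kJ^{-1}y_k\to0$, the monotonicity of $A_i$ gives the hypothesis of Lemma 3.2. The limit satisfies $(x,-y)\in\operatorname{supp}\mu$, a contradiction.

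Suppose now that for some $\varepsilon_1$ no $V_0$ is suitable. We choose inductively finite-dimensional subspaces $V_k$ and data $t_k,\varepsilon_k,x_k,y_k,u_k$ satisfying (3.6) with $V=V_k$. With $w_k:=u_k+y_k$, we let $V_{k+1}$ contain $V_k$, $x_k$ and $J^{-1}w_k$. Let $X_0$ be the closure of $\bigcup V_k$.

Along a subsequence, $t_k\to t$, $\varepsilon_k\to\varepsilon\in[\varepsilon_1,\varepsilon_0]$, $x_k\rightharpoonup x\in X_0$, and, by (3.3), $u_k=Y_{\varepsilon_k}(A_i)(x_k)$ with a fixed $i$. The sequence $w_k$ is bounded and tends to $0$ pointwise on $X_0$. Thus $\limsup\langle x_k-x,w_k\rangle\le0$. On the other hand,
$$\langle x_k-x,u_k\rangle\ge\langle x_k-x,Y_{\varepsilon_k}(A_i)(x)\rangle\to0 .$$
Therefore $\limsup\langle x_k-x,y_k\rangle\le0$, and $x_k\to x$.

Along a further subsequence, $y_k\to y\in H(t,x)$ and $u_k\to u$ in norm. The functional $w:=u+y$ vanishes on $X_0$, and $J^{-1}w_k\in X_0$. Hence
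$$\|w_k\|^2=\langle J^{-1}w_k,w_k-w\rangle\to0 .$$
So $w=0$, and $x\in M$ is an $(\varepsilon,X)$-solution. This contradicts the choice of $\varepsilon_0$. $\square$

We call $U$ *simple* if it is a finite union of open balls. Let $U$ be simple, $S\in\mathcal S(\overline U)$ and $\operatorname{sol}_{\partial U}(\mu,S)=\emptyset$. Give a finite-dimensional subspace $V\ne\{0\}$ a scalar product $(\cdot\,|\,\cdot)$, and define $r_V\colon X^*\to V$ by $(v\,|\,r_Vx^*)=\langle v,x^*\rangle$. The set $Q:=\overline U\cap V$ is a finite union of compact convex sets, hence an ANR. On $Q\times\Gamma$ we consider
$$F_i(x,\gamma):=r_V\big(Y_\varepsilon(A_i)(x)+\varphi(x,\gamma)\big),$$
and we define
$$\operatorname{Deg}(\mu,S,U):=\lim_{\varepsilon\to0^+}\ \lim_V\ d(F,\Phi,U\cap V). \tag{3.7}$$
The inner limit runs over the finite-dimensional subspaces, directed by inclusion.

**PROPOSITION 3.4.** *Both limits in (3.7) are eventually constant. The result is independent of the scalar products and of the representation of $\mu$.*

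PROOF. By (3.3), an index $j$ is active for the tuple $(Y_\varepsilon(A_i)(x))_i$ if and only if $u=Y_\varepsilon(A_j)(x)$ satisfies $\mu(x-\varepsilon J^{-1}u,u)\ne0$. The tuple $F(x,\gamma)$ is coarser than that tuple. So (3.1) and continuity show that for each $(x,\gamma)\in Z(F)$ there is $j$ with
$$F_j(x,\gamma)=0,\qquad (x-\varepsilon J^{-1}u,u)\in\operatorname{supp}\mu\quad\text{for }u=Y_\varepsilon(A_j)(x). \tag{3.8}$$
This reasoning applies to every continuous family which is coarser than the tuple of Yosida approximations, including homotopies in which $\varepsilon$ or $S$ varies. In particular, $Z(F,\Phi)$ consists of $(\varepsilon,V)$-solutions.

Apply Lemma 3.3 with $M=\partial U$, and let $\varepsilon\in[\varepsilon_1,\varepsilon_0]$ and $V\supseteq V_0$. Then $d(F,\Phi,U\cap V)$ is defined. By homotopy invariance, it depends neither on $\varepsilon\in[\varepsilon_1,\varepsilon_0]$ nor on the scalar product.

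Let $W\supseteq V$ be finite-dimensional, let $\Pi\colon W\to V$ be the orthogonal projection, and let $F^W$ be the family belonging to $W$. Consider the homotopy
$$\Pi F_i^W+(1-s)(F_i^W-\Pi F_i^W)+s(x-\Pi x),\qquad 0\le s\le1 .$$
If its $j$-th member vanishes, then $w:=F^W_j(x,\gamma)$ satisfies $\Pi w=0$ and $(1-s)w+s(x-\Pi x)=0$. Hence $(x\,|\,w)=(x-\Pi x\,|\,w)\le0$. As in (3.8), the set $Z$ of this homotopy therefore involves only $(\varepsilon,V)$-solutions, and these avoid $\partial U$. Lemma 3.1(a), (e) show that $W$ and $V$ give the same value. Since $\varepsilon_1$ was arbitrary, both limits are eventually constant.

Finally, given two representations of $\mu$, concatenate the first with the negative of the second. This represents the zero chain, for which $Z(F)=\emptyset$ by (3.8). By Lemma 3.1(b), (c), the two representations give the same value. $\square$

If $U_1,U_2\subseteq U$ are disjoint simple sets which cover $\operatorname{sol}_{\overline U}(\mu,S)$, then
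$$\operatorname{Deg}(\mu,S,U)=\operatorname{Deg}(\mu,S,U_1)+\operatorname{Deg}(\mu,S,U_2). \tag{3.9}$$
This follows from Lemma 3.1(b) and Lemma 3.3 with $M=\overline U\setminus(U_1\cup U_2)$.

Now let $U$ be any bounded open set with $\operatorname{sol}_{\partial U}(\mu,S)=\emptyset$. The compact set $\operatorname{sol}_{\overline U}(\mu,S)$ lies in a simple set $U'\subseteq U$, and we put $\operatorname{Deg}(\mu,S,U):=\operatorname{Deg}(\mu,S,U')$. Two choices of $U'$ give the same value, since by (3.9) each gives the value of their union.

**THEOREM 3.5.** *The degree $\operatorname{Deg}(\mu,S,U)$ has the properties (a)–(c) of Theorem 2.7 with respect to $\operatorname{sol}(\mu,\cdot)$, and also the following ones.*

(d) (Linearity). *If the degree is defined for $\mu$ and $\mu'$, then it is defined for $\mu\pm\mu'$, and*
$$\operatorname{Deg}(\mu\pm\mu',S,U)=\operatorname{Deg}(\mu,S,U)\pm\operatorname{Deg}(\mu',S,U).$$

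(e) (Normalization). *Let $A$ be maximal monotone, $x_0\in U$ and $x_0^*\in A(x_0)$. If $\langle x-x_0,y+x_0^*\rangle>0$ for all $x\in\partial U\cap D(A)$ and $y\in S(x)$, then $\operatorname{Deg}(1_A,S,U)=1$.*

(f) (Recovery of the chain). *Let $(x_0,x_0^*)\in X\times X^*$ and $S_0(x):=J(x-x_0)-x_0^*$. For all small $r>0$, no $A_i+S_0$ has a zero on $\partial B_r(x_0)$, and*
$$\operatorname{Deg}(\mu,S_0,B_r(x_0))=\mu(x_0,x_0^*).$$

PROOF. For a homotopy, Lemma 3.2 provides one simple set which contains the solutions for all $t$. Lemma 3.3 and the proof of Proposition 3.4 then provide one pair $(\varepsilon,V)$ which computes the degree for all $t$, and Lemma 3.1(a) applies. Excision and additivity follow from (3.9). Existence is the case $U_1=U_2=\emptyset$. Linearity follows from Lemma 3.1(c), since $\operatorname{supp}(\mu\pm\mu')\subseteq\operatorname{supp}\mu\cup\operatorname{supp}\mu'$.

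(e) If $-y\in A(x)$, then $\langle x-x_0,y+x_0^*\rangle\le0$. With $S_0$ as in (f), we have $\langle x-x_0,S_0(x)+x_0^*\rangle=\|x-x_0\|^2$. So the homotopy $(1-t)S+tS_0$ has no solution on $\partial U$, and $x_0$ is the only solution for $S_0$. We may thus assume $S=S_0$ and $U=B_r(x_0)$. If $x_0\in V$ and $x\in\partial U\cap V$, then (3.4) gives
$$(x-x_0\,|\,F_1(x,\gamma))\ge r^2-\tfrac\varepsilon4\|x_0^*\|^2>0$$
for small $\varepsilon$. Hence the Brouwer degree is $1$.

(f) By strict monotonicity, each $A_i+S_0$ has at most one zero. Choose $r$ so that the closed ball contains no such zero other than $x_0$. By (e) and the existence property, $\operatorname{Deg}(1_{A_i},S_0,B_r(x_0))=1_{A_i}(x_0,x_0^*)$. Now use (d). $\square$

It remains to compare this degree with that of [13]. Let $X$ be separable and $K$ closed and convex. We use the index $\operatorname{Ind}_K(S,U)$ of [1] through its Galerkin description. One takes increasing finite-dimensional subspaces $V_k$ such that the sets $C_k:=K\cap V_k$ have dense union in $K$. For large $k$, the index is the fixed point index, relative to $C_k$, of
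$$x\mapsto P_{C_k}\big(x-r_{V_k}S(x)\big)\quad\text{on }U\cap C_k .$$
Here $P_{C_k}$ is the Euclidean nearest point map, and $\Phi$ is replaced by sufficiently fine approximations.

**PROPOSITION 3.6.** *Let $X$ be separable, $K$ closed and convex, $A:=T+N_K$ maximal monotone, $S\in\mathcal S(\overline U)$ and $\operatorname{sol}_{\partial U}(1_A,S)=\emptyset$. If $\deg_K(T,S,U)$ exists, then it equals $\operatorname{Deg}(1_A,S,U)$.*

PROOF. Let $U'\subseteq U$ be a simple set containing all solutions, and put
$$M:=\overline U\setminus U',\qquad b_{\varepsilon,\tau}:=(1-\tau)Y_\varepsilon(A)+\tau Y_\varepsilon(T)\quad(0\le\tau\le1).$$
We claim that for small $\varepsilon$ and $k\ge k(\varepsilon)$ there are no $x\in M$, $y\in S(x)$ and $\tau$ with
$$(x\in K\text{ or }\tau=0)\quad\text{and}\quad\langle x-\xi,b_{\varepsilon,\tau}(x)+y\rangle\le0\ \text{ for all }\xi\in C_k. \tag{3.10}$$

Suppose that there is a sequence $\varepsilon_j\to0$ such that, for each $j$, (3.10) is solvable for infinitely many $k$. Let $(\xi_l,\xi_l^*)$ be a dense sequence in $\operatorname{graph}A$. For fixed $j$, the functionals in (3.10) are uniformly bounded. Taking $k$ large, we thus find solutions $x_j,y_j,\tau_j$ with
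$$\langle x_j-\xi_l,b_{\varepsilon_j,\tau_j}(x_j)+y_j\rangle\le1/j\quad(l\le j).$$
Write $\xi_l^*=u_l+\nu_l$ with $u_l\in T(\xi_l)$ and $\nu_l\in N_K(\xi_l)$. For $x\in K$ we have $\langle x-\xi_l,\nu_l\rangle\le0$. Together with (3.4) for $A$ and for $T$, this gives constants $c_l$ with
$$\langle x_j-\xi_l,b_{\varepsilon_j,\tau_j}(x_j)-\xi_l^*\rangle\ge-c_l\varepsilon_j .$$
Subtracting, we get $\limsup_j\langle x_j-\xi_l,y_j+\xi_l^*\rangle\le0$ for every $l$. By density and boundedness, Lemma 3.2 applies and yields a solution in $M$. This contradiction proves the claim.

Fix a small $\varepsilon$ and then a large $k$. Choose $W\supseteq V_k$ so large that $(\varepsilon,W)$ computes $\operatorname{Deg}(1_A,S,U')$, and extend the scalar product of $V_k$ to $W$. Let $P\colon W\to C_k$ be the nearest point map, and put
$$g_\tau(x,\gamma):=r_W\big(b_{\varepsilon,\tau}(x)+\varphi(x,\gamma)\big).$$
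Every zero of $x-P(x-g_\tau)$ with $\gamma\in\Phi(x)$ satisfies (3.10). By the excision and contraction properties of the fixed point index, $\deg_K(T,S,U)$ is therefore the degree $d$ of $x-P(x-g_1)$ on $U'\cap W$. By homotopy invariance, it is also that of $x-P(x-g_0)$.

With $z:=x-g_0$ and $p:=P(z)$, consider finally the homotopy $x-(1-s)p-sz$. At a zero we have $x-p=s(z-p)$ and $g_0=-(1-s)(z-p)$. Thus, for $\xi\in C_k$,
$$(x-\xi\,|\,g_0)=-(1-s)\big((p-\xi\,|\,z-p)+s|z-p|^2\big)\le0 .$$
This is (3.10) with $\tau=0$, so no zero with $\gamma\in\Phi(x)$ lies on $\partial U'$. For $s=1$ the homotopy is $g_0$, which is the map in (3.7). $\square$

PROOF OF THEOREM 2.7. Since $K$ is admissible, $\mu_{T,K}$ is a chain with support $\Lambda_{T,K}$. We put
$$\operatorname{Deg}_K(T,S,U):=\operatorname{Deg}(\mu_{T,K},S,U).$$
By Lemma 2.4 and Proposition 3.4, this does not depend on the decomposition. Properties (a)–(c) are contained in Theorem 3.5, and (f) is Proposition 3.6.

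In (d), the chain $\sum n_j\mu_{T,K^j}$ vanishes on the open set $U\times X^*$, by (2.5) and Lemma 2.4. Its degree is defined by linearity, and it is $0$ by the existence property.

In both cases of (e), Theorem 3.5(e) applies to $T+N_{K_I}$ for each nonempty $K_I$, with any fixed point $(x_0,x_0^*)$ of its graph. If $K\subseteq U$, the condition on $\partial U$ is void. Otherwise it follows from coercivity for large $R$. Linearity and (2.5) now give the value $\sum_I(-1)^{|I|-1}\chi(K_I)=\chi(K)$. $\square$

PROOF OF THEOREM 2.2. (a) We may discard empty sets $K_i$. Fix a small $\varepsilon$, and put $S_\varepsilon:=Y_\varepsilon(T)+S$. Since $\operatorname{Ind}_{K_i}(S_\varepsilon,U)$ is defined, the zeros of $N_{K_i}+S_\varepsilon$ in $\overline{U\cap K_i}$ lie in $U$. They form a compact set by Lemma 3.2. Choose a simple set $U'$ with $\overline{U'}\subseteq U$ which contains these zeros for all $i$. Excision, Proposition 3.6 with $T=0$, and linearity give
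$$\sum n_i\operatorname{Ind}_{K_i}(S_\varepsilon,U)=\operatorname{Deg}\Big(\sum n_i1_{N_{K_i}},S_\varepsilon,U'\Big).$$
The right-hand side is $0$ by Lemma 2.4 and the existence property.

(b) Proposition 3.6 and Theorem 3.5(f) show that $\sum n_i1_{T+N_{K_i}}=0$. For $x\in D(T)$, the sets $T(x)+N_{K_i}(x)$ are closed and convex, being values of maximal monotone operators. They are nonempty exactly when $x\in K_i$. Lemma 2.3 with $O=X^*$ yields $\sum n_i1_{K_i}(x)=0$. $\square$

PROOF OF THEOREM 2.9. (a) If $N\supseteq\Lambda_{T,K}$, use Theorem 2.7(c). Conversely, let $N$ have the stated property, and let $\mu_{T,K}(x_0,x_0^*)\ne0$. By Theorem 3.5(f), for all small $r$ the set $N$ contains a point $(x,x_0^*-J(x-x_0))$ with $x\in B_r(x_0)$. Since $N$ is closed, it contains $(x_0,x_0^*)$, and hence $\Lambda_{T,K}$.

(b) We identify $X^*$ with $X$. It suffices to transform a given pair $(S,U)$, by homotopies without generalized solutions on $\partial U$ and by one excision, into a pair for which all $\operatorname{Deg}_{K_I}$ are defined.

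Let $P_k$ be orthogonal projections of finite rank which converge pointwise to the identity, and put
$$S_k(x):=P_kS(P_kx)+x-P_kx .$$
Then $S_k-\mathrm{id}$ is completely continuous, so $S_k\in\mathcal S(X)$. We claim that for some $k$ the homotopy $(1-t)S+tS_k$ has no generalized solution on $\partial U$.

Otherwise there are $x_k\in\partial U$ and $w_k=(1-t_k)S(x_k)+t_kS_k(x_k)$ with $(x_k,-w_k)\in\Lambda_{T,K}$. Along a subsequence, these points lie in the graph of one $T+N_{K_I}$, and $t_k\to t$, $x_k\rightharpoonup x$, $w_k\rightharpoonup w$. As in (3.5), $\limsup\langle x_k-x,w_k\rangle\le0$. Up to a null sequence, $\langle x_k-x,w_k\rangle$ equals
$$(1-t_k)\langle x_k-x,S(x_k)\rangle+t_k\langle P_kx_k-x,S(P_kx_k)\rangle+t_k\|x_k-P_kx_k\|^2 .$$
Since $P_kx_k\rightharpoonup x$, (2.1) shows that all three terms tend to $0$. If $t<1$, the first term gives $x_k\to x$. If $t=1$, the other two do. Then $w_k\to S(x)$, so $x\in\partial U$ is a generalized solution for $S$. This contradiction proves the claim.

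Fix such a $k$, and put $P:=P_k$ and $V:=P(X)$. We can approximate $S_k$ uniformly on $\overline U$ by maps
$$\tilde S(x)=x+c(Px)-p,$$
where $c\colon V\to V$ is bounded and Lipschitz and $p\in V$ is small. By Lemma 3.2, the affine homotopy from $S_k$ to a sufficiently close $\tilde S$ has no generalized solution on $\partial U$.

For $K_I\ne\emptyset$, the resolvent $R_I:=(\mathrm{id}+T+N_{K_I})^{-1}$ is nonexpansive. Every zero of $T+N_{K_I}+\tilde S$ has the form $R_I(v)$, where $v\in V$ solves
$$v+c(PR_I(v))=p .$$
The left-hand side is a Lipschitz self-map of $V$, and the solutions are bounded. By the area formula, for almost every $p$ these equations have only finitely many solutions. Choose such a $p$. Finally, replace $U$ by a union of small balls around those of the finitely many zeros which lie in $U$. For the resulting pair, all $\operatorname{Deg}_{K_I}$ are defined. $\square$
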